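\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\eps}{\epsilon}
\newcommand{\st}[1]{\langle #1\rangle}
\newcommand{\fl}{\mathrm{fl}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\qed}{\hfill$\square$\medskip}

\begin{document}

\title{Sharper stability bounds for barycentric interpolation at the
Chebyshev points of the second kind}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We evaluate the second barycentric formula with Salzer's weights in $O(n)$
operations, from the increments of the data. In the standard model of
arithmetic, with $(n+10)\eps\le 10^{-3}$, the componentwise backward error is at
most $27\eps$ for arbitrary floating point nodes. The forward error is at most
one rounding of the result plus $26\eps$ times a weighted variation of the data.
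For Lipschitz data and nodes within $0.2/n^2$ of the Chebyshev points, this
second term is $O(\eps\log n/n)$, whereas Mascarenhas' bound is $O(\eps)$. No
algorithm can guarantee a better rate on the basis of the standard model alone.
We prove similar upper bounds for the exact Chebyshev points, given a table of
$O(n)$ numbers, and for the Floater--Hormann interpolants.
\end{abstract}

\section{Introduction}
Salzer's article of 1972 \cite{SALZER} is the origin of a popular method for
interpolating values $f_0,\dots,f_n$ at the Chebyshev points of the second kind,
$x^c_i=-\cos(i\pi/n)$. The method is an instance of the {\it second barycentric
formula}, which for nodes $x_0<\dots<x_n$ and weights $w_i$ reads
\begin{equation}\label{main}
b_n(t;f):=\sum_{i=0}^n \ell_i f_i,\qquad
\ell_i:=\frac{w_i}{(t-x_i)\,q},\qquad
q:=\sum_{i=0}^n\frac{w_i}{t-x_i}.
\end{equation}
At the points $x_i^c$, the interpolating polynomial is obtained by taking for
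$w_i$ the {\it simplified weights}
\begin{equation}\label{gamma}
\gamma_0:=1/2,\qquad \gamma_i:=(-1)^i\quad(0<i<n),\qquad \gamma_n:=(-1)^n/2.
\end{equation}
At other nodes, such as the rounded Chebyshev points, these weights define a
rational interpolant.

Higham's bound \cite{HIGHAM} on the rounding errors in (\ref{main}) contains the
Lebesgue constant and a factor $n$. Mascarenhas \cite{MASC} showed that both can
be avoided for the simplified weights. He considers floating point nodes with
$x_0=-1$ and $x_n=1$ such that
\begin{equation}\label{oldHyp}
2+x_1,\quad 2-x_{n-1}\quad\mbox{and}\quad x_i+x_{i-1}\ \ (0<i<n)
\quad\mbox{are floating point numbers.}
\end{equation}
His main result, Theorem 2 in \cite{MASC}, provides an algorithm whose output
$\hat b_n$ satisfies
\begin{equation}\label{old}
|\hat b_n-b_n|\le
\big((45.6+6.2\sigma)\|f\|_\infty+(37.4+4.1\sigma)\Lip(f)\big)\eps.
\end{equation}
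Here $\eps$ is the machine precision, $\sigma\ge1$ measures the quality of the
summation method, $\sigma\eps$ is assumed to be small, and
\[
\Delta_i:=f_{i+1}-f_i,\qquad h_i:=x_{i+1}-x_i,\qquad
\Lip(f):=\max_i|\Delta_i|/h_i .
\]
For that algorithm, the bound on the backward error in $f_i$ involves the
neighbors $f_{i\pm1}$. Theorem 1 in \cite{MASC} has a backward error relative to
$|f_i|$ alone, but it concerns another algorithm, for which (\ref{old}) is not
claimed.

Later work went mostly in the direction of generality. Mascarenhas and Camargo
\cite{MC_BACK,MC_NODES} took the errors in nodes and weights into account.
Camargo \cite{CAMARGO} gave a backward stable algorithm for the interpolants of
Floater and Hormann \cite{FH}. Fuda, Campagna and Hormann \cite{FCH} analyzed both
barycentric forms of rational interpolants, in terms of the Lebesgue constant
and the mesh ratio. Backward stability by itself yields forward errors of order
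$\eps\sum|\ell_if_i|$, a quantity which does not become small when the data are
smooth. As far as we know, (\ref{old}) has not been improved.

In this article we remove the hypothesis (\ref{oldHyp}) and obtain both kinds of
stability with a single algorithm. More importantly, we replace (\ref{old}) with
\[
|\hat b_n-b_n|\le\eps|b_n|+26\,\eps K,
\]
where $K$ is a weighted sum of the $|\Delta_i|$. We assume only the standard
model of arithmetic and $(n+10)\eps\le10^{-3}$. The new bound is below
(\ref{old}) for all nodes and data. For nodes within $0.2/n^2$ of the Chebyshev
points, $K$ is $O(\Lip(f)\log n/n)$ and never exceeds the total variation of the
data.

Section \ref{secUpper} presents the algorithm and its extensions to the exact
Chebyshev points and to other weights. Section \ref{secLower} explains in which
sense the bound is sharp, and section \ref{secEnd} lists what remains open. All
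proofs are in the appendix.

\section{The accuracy of the second formula}\label{secUpper}
Our model of arithmetic is the standard one \cite{HIGHAM_BOOK}, without overflow
or underflow:
\begin{equation}\label{model}
\fl(u\ \mathrm{op}\ v)=(u\ \mathrm{op}\ v)(1+\delta),\qquad|\delta|\le\eps,
\qquad \mathrm{op}\in\{+,-,\times,/\}.
\end{equation}
Comparisons and changes of sign are exact. Throughout the article,
\begin{equation}\label{size}
n\ge2\qquad\mbox{and}\qquad(n+10)\,\eps\le10^{-3},
\end{equation}
which allows for $n=10^{12}$ in double precision. We consider $t\in[x_0,x_n]$.
When $t$ is a node we return the corresponding $f_i$, with no error, so we assume
from now on that $x_k<t<x_{k+1}$. In the statements about computed values, $t$
and the $f_i$ are floating point numbers. As in (\ref{old}), we measure the error
in the evaluation of $b_n(t;f)$ for the given $f_i$. Errors already present in
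the $f_i$ are a separate matter.

The idea is to compute $b_n$ as one of the $f_i$ plus a correction. Let
$S_i:=\ell_0+\dots+\ell_i$. Since $S_n=1$, summation by parts gives, for every
$m\in\{0,\dots,n\}$,
\begin{equation}\label{parts}
b_n(t;f)=f_m-\sum_{i=0}^{m-1}S_i\Delta_i+\sum_{i=m}^{n-1}(1-S_i)\Delta_i .
\end{equation}
We measure the size of the correction by
\begin{equation}\label{defK}
K_m:=\sum_{i=0}^{m-1}|S_i\Delta_i|+\sum_{i=m}^{n-1}|(1-S_i)\Delta_i|
\qquad\mbox{and}\qquad K=K(t;f):=\min_{0\le m\le n}K_m .
\end{equation}
Identity (\ref{parts}) is useful because every one of the partial sums
\[
L_i:=\sum_{j\le i}\frac{w_j}{t-x_j}=qS_i\qquad\mbox{and}\qquad
R_i:=\sum_{j>i}\frac{w_j}{t-x_j}=q(1-S_i)
\]
can be computed without cancellation when the weights are the simplified ones.
This leads to the following algorithm, in which the sums are accumulated by
Kahan's method \cite{KAHAN}.
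\begin{enumerate}
\item Compute $q$ and the $L_i$ and $R_i$, as described in section
\ref{subMain}.
\item Form the products $L_i\Delta_i$ and $R_i\Delta_i$. Accumulate the
$|L_i\Delta_i|$ from the left and the $|R_i\Delta_i|$ from the right, and add the
appropriate partial sums to obtain each $|q|K_m$. Choose $m$ with the smallest
computed value.
\item Add the $n$ numbers $-L_i\Delta_i$ ($i<m$) and $R_i\Delta_i$ ($i\ge m$),
divide the sum by $q$, and add $f_m$ to the quotient.
\end{enumerate}

To see what is gained, take $n=10^6$, Chebyshev points rounded to double
precision and the rounded values of $\sin x_i$. The right-hand side of
(\ref{old}) exceeds $75\eps$. The results below give $K<10^{-4}$ and an error of
at most $\eps|b_n|+0.003\,\eps$. The first term is the cost of the last addition,
and the second covers the millions of operations which precede it.

\subsection{Formal results for the simplified weights}
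Our main theorem holds for nodes with any spacing.

\begin{thm}\label{thmMain}
Assume (\ref{model}) and (\ref{size}). For the simplified weights and any
floating point nodes $x_0<\dots<x_n$, the algorithm above takes $O(n)$ operations
and its output satisfies
\begin{equation}\label{forward}
|\hat b_n-b_n(t;f)|\le\eps\,|b_n(t;f)|+26\,\eps\,K(t;f).
\end{equation}
The same output is equal to $b_n(t;\tilde f)$ for a vector $\tilde f$ with
\begin{equation}\label{backward}
|\tilde f_i-f_i|\le27\,\eps\,|f_i|\qquad(0\le i\le n).
\end{equation}
\end{thm}

The next lemma estimates $K$. We call the nodes {\it nearly Chebyshev} if
\begin{equation}\label{near}
|x_i-x_i^c|\le0.2/n^2\qquad(0\le i\le n).
\end{equation}
For instance, errors of at most $2^{-52}$ are acceptable for $n\le3\times10^7$.

\begin{lem}\label{lemK}
For the simplified weights and any real nodes $x_0<\dots<x_n$,
\begin{equation}\label{KLip}
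K\le\tfrac23\,(x_n-x_0)\,\Lip(f).
\end{equation}
If the nodes are nearly Chebyshev then $h_i\le3.5/n$ and
\begin{equation}\label{KCheb}
K\le\frac{|\Delta_k|}{2}+\sum_{i\ne k}\frac{|\Delta_i|}{|i-k|}
\le\Big(\frac12+2\ln n\Big)\max_i|\Delta_i| .
\end{equation}
\end{lem}

By (\ref{parts}), $|b_n|\le\|f\|_\infty+K$. Hence, for all floating point nodes
in $[-1,1]$, the right-hand side of (\ref{forward}) is at most
\[
\big(\|f\|_\infty+36\,\Lip(f)\big)\,\eps,
\]
which is below (\ref{old}) term by term. Theorem 1 in \cite{MASC}, with Kahan's
summation, has a smaller constant than (\ref{backward}). The point of
(\ref{backward}) is that it holds together with (\ref{forward}), and with no
condition on the nodes.

For nearly Chebyshev nodes the improvement is one of order. Let $\omega$ be a
modulus of continuity, that is, a positive, nondecreasing and subadditive
function on $(0,\infty)$, and let
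$[f]_\omega:=\max_{i\ne j}|f_i-f_j|/\omega(|x_i-x_j|)$. Since
$\omega(h_i)\le4\omega(1/n)$, the bounds (\ref{forward}) and (\ref{KCheb}) give
\begin{equation}\label{modulus}
|\hat b_n-b_n|\le\eps|b_n|+26\,(2+8\ln n)\,\omega(1/n)\,[f]_\omega\,\eps .
\end{equation}
The last term is $O(\eps\log n/n)$ for Lipschitz data and $O(\eps\log n/n^a)$ for
H\"older data with exponent $a$. We also have $K\le\sum|\Delta_i|$. Thus the
error is $O(\eps)$, uniformly in $n$, for every function of bounded variation,
whereas a single jump makes (\ref{old}) grow at least like $n\eps$.

With rounded nodes, $b_n$ is in general not a polynomial. Our algorithm needs the
nodes only through the differences $h_i$ and $t-x_i$, and this allows us to reach
Salzer's polynomial itself. We store three floating point numbers per node: a
nearest floating point number $\hat x_i$ to $x_i^c$, and approximations to
$x_i^c-\hat x_i$ and $x^c_{i+1}-x^c_i$ with relative errors of at most $\eps$.
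This table depends neither on $t$ nor on $f$, and is prepared once, in higher
precision.

\begin{thm}\label{thmExact}
Assume (\ref{model}) and (\ref{size}) and let $x_i=x_i^c$, so that $b_n$ is the
polynomial interpolant at the exact Chebyshev points. Given the table above,
$b_n(t;f)$ can be evaluated with $O(n)$ operations in working precision so that
(\ref{forward}) and (\ref{backward}) hold with $39$ and $40$ in place of $26$ and
$27$.
\end{thm}

For the usual evaluation of (\ref{main}), the backward error bounds in
\cite{MC_BACK}, which refer to the polynomial through the rounded nodes, are of
order $\eps n^2\log n$ with the simplified weights and $\eps n\log n$ with
numerically computed weights. Representing a number by two floating point numbers
is an old device \cite{DEKKER}, and handling the nodes more accurately is also
the remedy suggested in \cite{MASC,MC_NODES}.

\subsection{Formal results for other weights}
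For $0\le d\le n$, the Floater--Hormann interpolant \cite{FH} is given by
(\ref{main}) with
\begin{equation}\label{FHw}
w_i=(-1)^i\sum_{j=\max\{0,i-d\}}^{\min\{i,n-d\}}\ \
\prod_{j\le p\le j+d,\ p\ne i}\frac1{|x_i-x_p|}.
\end{equation}
The case $d=0$ is Berrut's interpolant \cite{BERRUT}, and $d=n$ is polynomial
interpolation at arbitrary nodes. For these weights we let the algorithm choose
only between $m=k$ and $m=k+1$, and we write
\[
K^*:=\min\{K_k,K_{k+1}\}.
\]

\begin{thm}\label{thmFH}
Assume (\ref{model}) and (\ref{size}). For the exact weights (\ref{FHw}) and any
floating point nodes, $b_n(t;f)$ can be evaluated in $O(n(d+1))$ operations so
that
\[
|\hat b_n-b_n|\le\eps|b_n|+(7d+28)\,\eps K^*,
\qquad
K^*\le\sum_{i=0}^{n-1}\min\{|\ell_i|,|\ell_{i+1}|\}\,|\Delta_i|,
\]
and $\hat b_n=b_n(t;\tilde f)$ with $|\tilde f_i-f_i|\le(7d+29)\,\eps|f_i|$.
\end{thm}

Backward stable algorithms for these interpolants were known
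\cite{HIGHAM,CAMARGO}. What Theorem \ref{thmFH} adds is a forward bound in which
the Lebesgue function $\sum|\ell_i|$ multiplies $\max|\Delta_i|$ instead of
$\|f\|_\infty$.

\section{The limits of the standard model}\label{secLower}
It is natural to ask whether another rearrangement of (\ref{main}) would remove
the term $\eps K$, or the logarithm in (\ref{modulus}). We study this question in
the setting used by Demmel, Dumitriu and Holtz \cite{DDH}, who showed that
(\ref{model}) does not suffice to evaluate even a sum of three numbers with a
small relative error.

An {\it arithmetic} is a choice of four operations on the real numbers which
satisfy (\ref{model}). Given the nodes and $t$, an {\it algorithm} is a program
which may use these operations, changes of sign, comparisons, branches and
finitely many real constants, and which returns $b_n(t;f)$ for every real vector
$f$ when the operations are exact. Its cost is not restricted, and its constants
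may depend on the nodes, on $t$ and on $\eps$. Theorem \ref{thmMain} holds in
every arithmetic, with all real numbers regarded as floating point numbers.

An algorithm could have a particular vector $g$ among its constants. For this
reason we test it on the multiples $\lambda g$. This is a fair test, because all
the bounds above are homogeneous in $f$.

\begin{thm}\label{thmLower}
Assume (\ref{size}) and consider the simplified weights.
\begin{itemize}
\item[(i)] Take any nodes, any $t$ and any nonnegative monotone vector $g$. For
every algorithm and every sufficiently small $\lambda>0$, there is an arithmetic
in which the output for $f=\lambda g$ satisfies
\[
|\hat b_n-b_n(t;f)|\ge\frac\eps4\,\big(K(t;f)-|b_n(t;f)|\big).
\]
\item[(ii)] For $n\ge16$ and nearly Chebyshev nodes, there exist $t$ and a
nonconstant $g$, with $b_n(t;g)=0$, which have the following property. For every
algorithm and every sufficiently small $\lambda>0$, there is an arithmetic in
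which the output for $f=\lambda g$ satisfies, for all moduli of continuity
$\omega$,
\[
|\hat b_n-b_n(t;f)|\ge0.01\,(\ln n)\,\omega(1/n)\,[f]_\omega\,\eps .
\]
\end{itemize}
\end{thm}

For the data in (i), let $\mathcal E$ be the supremum over all arithmetics of the
error of a competing algorithm. The right-hand side of (\ref{forward}) is then at
most $104\,\mathcal E+27\eps|b_n|$. For such data our bound is therefore optimal,
up to a constant factor and a constant number of roundings of the result. Part
(ii) shows that the order of the last term in (\ref{modulus}) is optimal for
every $\omega$.

Theorem \ref{thmLower} limits what can be deduced from (\ref{model}). It does not
apply to guarantees which rely on further properties of IEEE arithmetic, like the
ones used to simulate higher precision \cite{DEKKER}.

\section{Conclusions and open questions}\label{secEnd}
When the second formula is summed by parts, all rounding errors but the last act
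on the increments of the data. For the simplified weights this gives backward and
forward bounds with absolute constants, for all nodes and at linear cost. The
forward bound is sharp in the two senses of Theorem \ref{thmLower}, but we do not
claim that it is optimal for each oscillating data vector. For the
Floater--Hormann weights, we do not know whether the factor $d$ can be removed at
the same cost. Finally, our comparisons are between proved bounds. We have not
measured errors or running times, and an experimental study would be useful.

\appendix
\section{Proofs}

\subsection{Notation and conventions}
We use Stewart's error counter \cite{HIGHAM_BOOK} with real arguments, as in
\cite{MASC}. The symbol $\st\rho$ stands for a number in
$[(1-\eps)^\rho,(1-\eps)^{-\rho}]$, which may change at each occurrence. Each
operation contributes a factor $\st1$, and counters add in products and
quotients. If the $z_i$ have the same sign then
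$\sum z_i\st\rho=\st\rho\sum z_i$. By Bernoulli's inequality,
\begin{equation}\label{counter}
|\st\rho-1|\le\frac{\rho\eps}{1-\rho\eps}\qquad(1\le\rho<1/\eps).
\end{equation}
Condition (\ref{size}) implies that $\eps\le10^{-4}$. Since
$(1-\eps)^{-3.1}\ge1+3.1\eps$ and $1/(1+3.1\eps)\le1-3.04\eps$, we have
\begin{equation}\label{three}
|\theta|\le3.04\,\eps\quad\Rightarrow\quad1+\theta=\st{3.1}.
\end{equation}

Kahan's method for $z_1,\dots,z_N$ starts from $s_0=e_0=0$ and computes
\[
y_i=\fl(z_i-e_{i-1}),\qquad s_i=\fl(s_{i-1}+y_i),\qquad
e_i=\fl(\fl(s_i-s_{i-1})-y_i).
\]
The next lemma is a classical result. Its leading constant under (\ref{model}) is
$3$, as observed by Hallman and Ipsen \cite{HI}. We include a proof because we
need a version without higher order terms.

\begin{lem}\label{lemKahan}
If $N\le n+1$ then $s_i=\sum_{j\le i}z_j\st{3.1}$ for all $i\le N$.
\end{lem}

\subsection{An overview of the proofs of the upper bounds}
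Grouping consecutive terms of $q$ to obtain a sum of positive numbers is an idea
found in \cite{BERRUT,FH,BOS}, and it is the basis of the analysis in
\cite{MASC}. We apply it to all partial sums. In particular, we will see that
\begin{equation}\label{signs}
(-1)^iL_i>0\quad(0\le i\le k)\qquad\mbox{and}\qquad(-1)^iR_i>0\quad(k\le i<n).
\end{equation}
Define, for $0\le j<n$,
\[
\alpha:=\frac{1/2}{t-x_0},\qquad\beta:=\frac{1/2}{x_n-t},\qquad
\xi_j:=\frac{h_j}{(t-x_j)(t-x_{j+1})}=\frac1{t-x_{j+1}}-\frac1{t-x_j}.
\]
All these numbers are positive, except for $\xi_k$.

\begin{lem}\label{lemSums}
For the simplified weights and $0\le i<n$,
\begin{equation}\label{sums}
(-1)^iL_i=\alpha+\xi_{i-1}+\xi_{i-3}+\cdots,\qquad
(-1)^iR_i=\beta+\xi_{i+1}+\xi_{i+3}+\cdots,
\end{equation}
where the indices stay in $\{0,\dots,n-1\}$. Consequently (\ref{signs}) holds and
\begin{equation}\label{den}
(-1)^kq=|q|=\alpha+\beta+\sum_{j-k\ \mathrm{odd}}\xi_j .
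\end{equation}
\end{lem}

For the weights (\ref{FHw}) we use the pyramid recurrence of Hormann and Schaefer
\cite{HS}. Let $c_{d,i}:=1$ for $0\le i\le n-d$ and, for $l=d,\dots,1$,
\[
v_{l,i}:=\frac{c_{l,i}}{x_{i+l}-x_i}\quad(0\le i\le n-l),\qquad
c_{l-1,i}:=v_{l,i-1}+v_{l,i}\quad(0\le i\le n-l+1).
\]
Let $A_{l,i}:=\prod_{p=i}^{i+l}(x_p-t)^{-1}$ for $k<i\le n-l$. These quantities
are zero outside of the stated ranges. For $i>k$, put
$E_i:=(x_{i+d+1}-x_i)A_{d+1,i}$ if $i<n-d$, and $E_i:=A_{d,i}$ otherwise.

\begin{lem}\label{lemFH}
For the weights (\ref{FHw}) and $k<j\le n$,
\begin{equation}\label{FHsum}
(-1)^{j-1}R_{j-1}=\sum_{l=1}^dv_{l,j-1}A_{l-1,j}+(E_j+E_{j+2}+\cdots)>0 .
\end{equation}
The same formula, applied to the nodes $-x_n<\dots<-x_0$ and the point $-t$,
gives the numbers $(-1)^iL_i$ for $i\le k$. In particular, (\ref{signs}) holds.
\end{lem}

The next lemma shows that the passage to increments does not harm backward
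stability. Note that $K^*=\sum_{i=0}^{n-1}\tau_i|\Delta_i|$, where
\[
\tau_i:=|S_i|\ \ (i<k),\qquad\tau_k:=\min\{|S_k|,|1-S_k|\},\qquad
\tau_i:=|1-S_i|\ \ (i>k).
\]

\begin{lem}\label{lemTau}
If (\ref{signs}) holds then $0<S_k<1$, $\ell_k+\ell_{k+1}\ge1$,
$\tau_i\le\min\{|\ell_i|,|\ell_{i+1}|\}$ and $K^*\le\sum|\ell_if_i|$.
\end{lem}

Steps 2 and 3 are analyzed once for the three theorems.

\begin{lem}\label{lemSteps}
Assume (\ref{signs}), and let $m$ be chosen in $M=\{0,\dots,n\}$ or in
$M=\{k,k+1\}$. Suppose that Step 1 yields $L_i\st\rho$ for $i<\max M$,
$R_i\st\rho$ for $i\ge\min M$, and $q\st{\rho'}$. If $r:=\rho+\rho'+6.1$
satisfies $r\eps\le0.006$ then
\[
|\hat b_n-b_n|\le\eps|b_n|+1.02\,r\eps\min_{j\in M}K_j,
\]
and $\hat b_n=b_n(t;\tilde f)$ with $|\tilde f_i-f_i|\le(1+1.02\,r)\,\eps|f_i|$.
\end{lem}

Finally, we compare nearly Chebyshev nodes with the exact ones through a
piecewise linear change of variable, as in \cite{MC_BACK}.

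\begin{lem}\label{lemNear}
Consider the simplified weights and nearly Chebyshev nodes. Let
$t^c=-\cos\theta$, with $0<\theta<\pi$, divide $[x_k^c,x^c_{k+1}]$ in the ratio
in which $t$ divides $[x_k,x_{k+1}]$. Then
\[
0.9\le\frac{h_i}{x^c_{i+1}-x^c_i}\le1.1\qquad\mbox{and}\qquad
|\ell_i|=\mu_i\,\frac{|\gamma_i|\sin\theta\,|\sin n\theta|}{n\,|t^c-x_i^c|}
\quad\mbox{with}\quad\frac23\le\mu_i\le\frac32 .
\]
\end{lem}

\subsection{Proof of Theorem \ref{thmMain}}\label{subMain}
We compute each $\xi_j$ from its first expression, with three subtractions, a
product and a quotient. Thus $\alpha$, $\beta$ and the $\xi_j$ are obtained with
factors $\st5$.

Call a sum in (\ref{sums}) regular if it does not contain $\xi_k$. The regular
sums are partial sums of four sequences of positive numbers. Two of them start
with $\alpha$ and run through the $\xi_j$ of one parity in increasing order of
$j$. The other two start with $\beta$ and run in decreasing order. By Lemma
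\ref{lemKahan}, four runs of Kahan's method give all regular sums with factors
$\st{8.1}$. The sums $L_k$ and $R_k$ are regular and have the same sign, so
$q=L_k+R_k$ is obtained with a factor $\st{9.1}$.

If $L_i$ is not regular then $i>k$ and $i-k$ is odd. In this case $R_i$ is
regular, and both $q$ and $-R_i$ have the sign $(-1)^k$. Therefore $L_i=q-R_i$ is
obtained with a factor $\st{10.1}$. If $R_i$ is not regular then $i<k$ and $k-i$
is odd, and the same argument applies to $R_i=q-L_i$.

This describes Step 1, and each of the three steps takes $O(n)$ operations. We
apply Lemma \ref{lemSteps} with $M=\{0,\dots,n\}$, $\rho=10.1$ and $\rho'=9.1$.
Then $r=25.3$, $r\eps\le0.006$ and $1.02\,r<26$. \qed

\subsection{Proof of Theorem \ref{thmExact}}
Let $\check x_i=(x_i^c-\hat x_i)(1+\delta_1)$ be the tabulated remainder. We
compute $t-x_i^c$ as
\[
\fl\big(\fl(t-\hat x_i)-\check x_i\big)=
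\big(t-x_i^c+\delta_2(t-\hat x_i)-\delta_1(x_i^c-\hat x_i)\big)(1+\delta_3),
\qquad|\delta_j|\le\eps.
\]
Since $t$ is a floating point number and $\hat x_i$ is a nearest one to $x_i^c$,
we have $|x_i^c-\hat x_i|\le|t-x_i^c|$, and hence $|t-\hat x_i|\le2|t-x_i^c|$. By
(\ref{three}), the computed difference is $(t-x_i^c)\st{4.1}$. Its sign is
correct, so we can find $k$ or detect that $t$ is a node.

Using the tabulated $h_j$, we obtain $\alpha$, $\beta$ and the $\xi_j$ with
factors $\st{11.2}$ instead of $\st5$. The rest of the previous proof applies,
with $\rho=16.3$ and $\rho'=15.3$. Then $r=37.7$, $r\eps\le0.006$ and
$1.02\,r<39$. \qed

\subsection{Proof of Theorem \ref{thmFH}}
Each level of the pyramid takes a subtraction of nodes, a division and an
addition of nonnegative numbers. Hence $v_{l,i}$ is computed with a factor
$\st{3(d-l)+2}$. Successive divisions give $A_{l,i}$ with a factor $\st{2l+2}$.
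The products $v_{l,j-1}A_{l-1,j}$ thus carry factors $\st{3d-l+3}$, and the $E_i$
carry factors $\st{2d+6}$. Both counters are at most $3d+6$.

We evaluate the first sum in (\ref{FHsum}) by Kahan's method for each $j$. Two
runs of the method, in decreasing order of the index, give the second sum for all
$j$. One more addition yields the $R_i$ with $i\ge k$, with factors
$\st{3d+10.1}$. The $L_i$ with $i\le k$ are obtained by reflection, and
$q=L_k+R_k$ has a factor $\st{3d+11.1}$. The cost is $O(n(d+1))$.

We apply Lemma \ref{lemSteps} with $M=\{k,k+1\}$ and $r=6d+27.3$. We have
$r\eps\le6(n+10)\eps\le0.006$ and $1.02\,r<7d+28$. The bound on $K^*$ follows
from Lemma \ref{lemTau}. \qed

\subsection{Proof of Theorem \ref{thmLower}}
Let $\phi$ be an odd function with Lipschitz constant at most $1$. We first show
that, for every algorithm, every $g$ and all small $\lambda>0$, there is an
arithmetic in which the output for $f=\lambda g$ satisfies
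\begin{equation}\label{conj}
|\hat b_n-b_n(t;f)|\ge\frac{\eps\lambda}4\,
\Big|\sum_{i=0}^n\ell_i\,\phi(g_i)-\phi\big(b_n(t;g)\big)\Big| .
\end{equation}
Only finitely many values of $\phi$ appear here, so we may assume that $\phi$ has
compact support. Put $\eta:=0.3\eps$ and
$\Phi(s):=s+\eta\lambda\phi(s/\lambda)$. This is an odd increasing bijection of
the real line, with difference quotients in $[1-\eta,1+\eta]$. For small
$\lambda$ it fixes the nodes, $t$ and the constants of the algorithm. Define
\[
\fl(u\ \mathrm{op}\ v):=\Phi^{-1}\big(\Phi(u)\ \mathrm{op}\ \Phi(v)\big).
\]
Since $\Phi(0)=0$ and $\Phi(u)+\Phi(v)=\Phi(u)-\Phi(-v)$, this value is
$u\ \mathrm{op}\ v$ times at most three factors, each of which is a difference
quotient of $\Phi$ or the inverse of one. Their product lies in
$[(1-\eta)^3,(1-\eta)^{-3}]\subset[1-\eps,1+\eps]$. Thus (\ref{model}) holds.

Compare the run on $f$ in this arithmetic with the exact run on the data
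$\Phi(f_i)$. By induction on the steps, the two runs take the same branches, and
$\Phi$ maps each variable of the first to the corresponding variable of the
second. Therefore $\Phi(\hat b_n)=\sum\ell_i\Phi(f_i)$, and
\[
(1+\eta)\,|\hat b_n-b_n(t;f)|\ge|\Phi(\hat b_n)-\Phi(b_n(t;f))|
=\eta\lambda\Big|\sum\ell_i\phi(g_i)-\phi(b_n(t;g))\Big| .
\]
This proves (\ref{conj}), because $\eta/(1+\eta)\ge\eps/4$.

(i) For $s\ge0$, let $G(s)$ be the sum of the $\ell_i$ for which $g_i>s$, and
take $\phi(s):=\int_0^s\sgn\,G$. Since $g\ge0$,
\[
\sum\ell_i\phi(g_i)=\int_0^\infty|G(s)|\,ds .
\]
If $g$ is nondecreasing then $G=1-S_i$ on $[g_i,g_{i+1})$, and the integral is at
least the $K_0$ of $g$. If $g$ is nonincreasing then $G=S_i$ on $[g_{i+1},g_i)$,
and the integral is at least the $K_n$ of $g$. In both cases it is at least
$K(t;g)$. As $|\phi(b_n(t;g))|\le|b_n(t;g)|$, part (i) follows from (\ref{conj}).

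(ii) Let $k:=\lfloor n/2\rfloor$ and let $t$ correspond to
$\theta=(k+1/2)\pi/n$ in Lemma \ref{lemNear}. Then $|\sin n\theta|=1$ and
$\sin\theta\ge\cos(\pi/32)>0.99$. Define
\[
I:=\{k,k+1\}\cup\{k-2j:\ 1\le j\le n/8\}\qquad\mbox{and}\qquad
P:=\sum_{i\in I}\ell_i .
\]
The $\ell_{k-2j}$ are positive by (\ref{den}), and
$|t^c-x^c_{k-2j}|\le2.5\,j\pi/n$. Lemmas \ref{lemTau} and \ref{lemNear} give, for
$n\ge16$,
\[
P-1\ge\frac23\cdot\frac{0.99}{2.5\,\pi}\sum_{1\le j\le n/8}\frac1j
\ge0.08\ln\frac n8\ge0.02\ln n .
\]
Take $g_i:=P-1$ for $i\in I$ and $g_i:=P$ otherwise, so that $b_n(t;g)=0$. Take
$\phi(s):=\min\{s,\,2(P-1)-s\}$ for $s\ge0$. Then
\[
\sum\ell_i\phi(g_i)=P(P-1)+(1-P)(P-2)=2(P-1),
\]
and (\ref{conj}) yields an error of at least $0.01\,\eps\lambda\ln n$.

It remains to show that $\lambda\ge\omega(1/n)[f]_\omega$. If $i$ or $i+1$
belongs to $I$ then $3n/16\le i+1/2\le13n/16$, and
\[
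h_i\ge0.9\times2\sin\frac{(i+1/2)\pi}n\,\sin\frac\pi{2n}
\ge1.8\,\sin\frac{3\pi}{16}\cdot\frac{\sqrt2}n>\frac1n .
\]
Hence two values of $f$ are either equal, or differ by $\lambda$ and belong to
nodes more than $1/n$ apart. \qed

\subsection{Proofs of the lemmas}
We leave Lemma \ref{lemK} to the end, because it depends on the others.
\medskip

{\bf Proof of Lemma \ref{lemKahan}.}
Let $\delta_{i,1},\dots,\delta_{i,4}$ be the errors of the four operations in
step $i$, in the order of execution. With these errors held fixed, the recurrence
is linear in $z$. It suffices to show that $|s_i-1|\le3.04\eps$ for $i\ge j$ when
$z$ is the $j$th unit vector. The variables vanish before step $j$, so we may
take $j=1$.

Put $u_i:=s_{i-1}+y_i$ and $p_i:=(1+\delta_{i,4})(1+\delta_{i+1,1})$. Then
$s_i=u_i(1+\delta_{i,2})$ and $s_i-s_{i-1}=y_i+\delta_{i,2}u_i$. Since
$z_{i+1}=0$,
\begin{align*}
y_{i+1}&=-p_i\big(\delta_{i,3}y_i+\delta_{i,2}(1+\delta_{i,3})u_i\big),\\
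u_{i+1}-u_i&=\delta_{i,2}\big(1-p_i(1+\delta_{i,3})\big)u_i-p_i\delta_{i,3}y_i .
\end{align*}
Therefore
\[
|y_{i+1}|\le1.01\eps\,(|y_i|+|u_i|),\qquad
|u_{i+1}-u_i|\le3.01\eps^2|u_i|+1.01\eps|y_i| .
\]
From $y_1=u_1=1+\delta_{1,1}$ we get $|y_2|\le2.1\eps$ and $|u_2-1|\le2.02\eps$.
By induction and (\ref{size}), for $2\le i\le N$,
\[
|y_i|\le2.1\eps\qquad\mbox{and}\qquad
|u_i-1|\le2.02\eps+6(i-2)\eps^2\le2.03\eps .
\]
Thus $|s_i-1|\le3.04\eps$ for all $i\ge1$, and (\ref{three}) applies. \qed

{\bf Proof of Lemma \ref{lemSums}.}
The second expression for $\xi_j$ shows that $L_0=\alpha$,
$-L_1=\alpha+\xi_0$ and $L_i-L_{i-2}=(-1)^i\xi_{i-1}$ for $2\le i<n$. Likewise,
$(-1)^{n-1}R_{n-1}=\beta$, $(-1)^{n-2}R_{n-2}=\beta+\xi_{n-1}$ and
$R_i-R_{i+2}=(-1)^i\xi_{i+1}$ for $0\le i\le n-3$. This proves (\ref{sums}). The
sums in (\ref{signs}) do not contain $\xi_k$, and (\ref{den}) follows from
$q=L_k+R_k$. \qed

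{\bf Proof of Lemma \ref{lemFH}.}
For any function $g$, the recurrence of the divided differences shows that
\[
\sum_{i=0}^{n-l}(-1)^{i+l}\,c_{l,i}\;g[x_i,\dots,x_{i+l}]
\]
is the same for all $l\in\{0,\dots,d\}$. The coefficient of $g(x_i)$ is the $w_i$
in (\ref{FHw}) when $l=d$, and it is $(-1)^ic_{0,i}$ when $l=0$. Hence
$w_i=(-1)^ic_{0,i}$.

Fix $j>k$ and let $Q_l:=\sum_{i\ge j}(-1)^{i-j}c_{l,i}A_{l,i}$, so that
$Q_0=(-1)^{j-1}R_{j-1}$. For $1\le l\le d$ and $i>k$ we have
$v_{l,i}(A_{l-1,i}-A_{l-1,i+1})=c_{l,i}A_{l,i}$, both sides being zero when
$i>n-l$. Therefore
\begin{align*}
Q_{l-1}&=\sum_{i\ge j}(-1)^{i-j}(v_{l,i-1}+v_{l,i})A_{l-1,i}\\
&=v_{l,j-1}A_{l-1,j}+\sum_{i\ge j}(-1)^{i-j}v_{l,i}(A_{l-1,i}-A_{l-1,i+1})
=v_{l,j-1}A_{l-1,j}+Q_l .
\end{align*}
Moreover, $E_i=A_{d,i}-A_{d,i+1}$, so $Q_d=E_j+E_{j+2}+\cdots$. This proves the
identity in (\ref{FHsum}). All its terms are nonnegative. If $d\ge1$ then the
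term with $l=1$ is positive, and if $d=0$ then $E_j>0$. Finally,
$(-1)^iL_i=\sum_{p\le i}(-1)^{i-p}|w_p|/(t-x_p)$, and the reflection of the nodes
only reverses the order of the $|w_p|$. \qed

{\bf Proof of Lemma \ref{lemTau}.}
The numbers $L_k$, $R_k$ and $q=L_k+R_k$ have the same sign, so $0<S_k<1$. Put
$S_{-1}=\tau_{-1}=\tau_n=0$. We have
\[
\ell_i=S_i-S_{i-1}=(1-S_{i-1})-(1-S_i).
\]
By (\ref{signs}), there is no cancellation in the first difference when $i\le k$,
and none in the second when $i>k$. It follows that $\ell_k\ge S_k$,
$\ell_{k+1}\ge1-S_k$ and $\tau_{i-1}+\tau_i\le|\ell_i|$ for $0\le i\le n$. Hence
$K^*\le\sum(\tau_{i-1}+\tau_i)|f_i|\le\sum|\ell_if_i|$. \qed

{\bf Proof of Lemma \ref{lemSteps}.}
The products $L_i\Delta_i$ and $R_i\Delta_i$ are computed with factors
$\st{\rho+2}$. By Lemma \ref{lemKahan}, Step 2 obtains $|q|K_j\st{\rho+6.1}$ for
each $j\in M$. The chosen index therefore satisfies
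\[
K_m\le(1-\eps)^{-2r}\min_{j\in M}K_j\le\frac1{1-2r\eps}\min_{j\in M}K_j .
\]
The quotient computed in Step 3 is
\[
\hat s=-\sum_{i<m}S_i\Delta_i\st r+\sum_{i\ge m}(1-S_i)\Delta_i\st r ,
\]
because $(\rho+2)+3.1+\rho'+1=r$. By (\ref{parts}) and (\ref{counter}),
$|f_m+\hat s-b_n|\le r\eps K_m/(1-r\eps)$. Since
$\hat b_n=(f_m+\hat s)(1+\delta)$,
\[
|\hat b_n-b_n|\le\eps|b_n|+
\frac{(1+\eps)\,r\eps}{(1-r\eps)(1-2r\eps)}\min_{j\in M}K_j ,
\]
and the fraction is at most $1.02\,r\eps$.

The backward bound follows by the argument of Oettli and Prager \cite{OP}. Let
$B:=\sum|\ell_if_i|$. Since $M$ contains $k$ and $k+1$, Lemma \ref{lemTau} gives
$|\hat b_n-b_n|\le(1+1.02\,r)\eps B$. If $B=0$ we take $\tilde f=f$. Otherwise we
take $\tilde f_i:=f_i+(\hat b_n-b_n)\,\sgn(\ell_i)\,|f_i|/B$. \qed

{\bf Proof of Lemma \ref{lemNear}.}
For $n\ge2$ we have $\sin(\pi/2n)\ge\sqrt2/n$, and so
\[
x^c_{i+1}-x_i^c=2\sin\frac{(i+1/2)\pi}n\,\sin\frac\pi{2n}\ge\frac4{n^2}.
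\]
With (\ref{near}), this proves the bounds on $h_i$. It follows that
$(t-x_i)/(t^c-x_i^c)\in[0.9,1.1]$ for all $i$. Let $q^c$ and $\ell^c_i$
correspond to $t^c$ and the exact points. Comparing the positive terms in
(\ref{den}) one by one, we get $q/q^c\in[0.9/1.1^2,\,1.1/0.9^2]$. Hence
\[
\ell_i/\ell_i^c\in\big[(0.9/1.1)^2,(1.1/0.9)^2\big]\subset[2/3,3/2].
\]
The $\ell_i^c$ are values of the Lagrange polynomials, and the lemma follows from
the classical identities \cite{SALZER}
\[
\prod_{j=0}^n|t^c-x_j^c|=2^{1-n}\sin\theta\,|\sin n\theta|
\qquad\mbox{and}\qquad
\prod_{j\ne i}|x_i^c-x_j^c|^{-1}=\frac{2^{n-1}|\gamma_i|}n .
\]
\qed

{\bf Proof of Lemma \ref{lemK}.}
Let $W:=\frac23(x_n-x_0)$. Since $K\le K^*$, the bound (\ref{KLip}) follows from
$\sum\tau_ih_i\le W$, which we now prove. Let $g$ be the continuous function
which equals $|s-t|$ on $[x_k,x_{k+1}]$, and whose slope on $[x_i,x_{i+1}]$ is
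$-\sgn\,S_i$ for $i<k$ and $\sgn(1-S_i)$ for $i>k$. Identity (\ref{parts}) with
$m=k$, together with $0<S_k<1$, gives
\[
b_n(t;g)=S_k\,g(x_k)+(1-S_k)\,g(x_{k+1})+\sum_{i\ne k}\tau_ih_i
\ge\sum_{i=0}^{n-1}\tau_ih_i .
\]
Put $u(s):=g(s)/(t-s)$. Then $|u|\le1$, and $|u'(s)|\le2/|t-s|$ except at
finitely many points. Comparing the coefficients of each $u(x_i)$, we see that
\[
|q|\,b_n(t;g)=(-1)^k\sum_{i=0}^n\gamma_iu(x_i)
=\frac{u(x_0)-u(x_n)}2+\sum_{j-k\ \mathrm{odd}}\big(u(x_{j+1})-u(x_j)\big).
\]
For $j\ne k$, $\xi_j$ is the integral of $(t-s)^{-2}$ over $[x_j,x_{j+1}]$.
Subtracting $W$ times (\ref{den}), we obtain
\[
|q|\,\big(b_n(t;g)-W\big)\le F(t-x_0)+F(x_n-t),
\]
where
\[
F(D):=\frac12-\frac W{2D}+\int_0^D\max\Big\{0,\ \frac2s-\frac W{s^2}\Big\}\,ds .
\]
The derivative of $F$ is $W/(2D^2)$ for $D\le W/2$ and $2/D-W/(2D^2)$ for
$D\ge W/2$. It is continuous and decreasing, so $F$ is concave. The mean of
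$t-x_0$ and $x_n-t$ is $3W/4$, and
\[
F(3W/4)=2\ln(3/2)-5/6<0 .
\]
Thus $b_n(t;g)\le W$, and (\ref{KLip}) is proved.

For nearly Chebyshev nodes, Lemma \ref{lemNear} gives $h_i\le1.1\pi/n<3.5/n$.
Writing $\theta_i:=i\pi/n$, we have
\[
\frac{\sin\theta}{|t^c-x_i^c|}
\le\frac{\sin\theta+\sin\theta_i}{|\cos\theta-\cos\theta_i|}
=\cot\frac{|\theta-\theta_i|}2\le\frac2{|\theta-\theta_i|},
\]
and so $|\ell_i|\le3/(n|\theta-\theta_i|)$. Since $\theta_k<\theta<\theta_{k+1}$,
Lemma \ref{lemTau} yields $\tau_i\le|\ell_i|\le1/(k-i)$ for $i<k$,
$\tau_i\le|\ell_{i+1}|\le1/(i-k)$ for $i>k$, and $\tau_k\le1/2$. This is the
first inequality in (\ref{KCheb}). The second follows from
$\sum_{j=1}^p1/j\le\ln(2p+1)$ and $(2k+1)(2n-2k-1)\le n^2$. \qed

\end{document}
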